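\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof }}{\hfill$\Box$\par}
\newcommand{\given}{\,|\,}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Threshold Policies for Robust Data Center Control:\\
Counterexamples, and a Short Proof for\\ One Block or Fractional Server Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data center must repeatedly decide how many servers to keep on in each of its blocks.
Weng, Qiu, Costanzo, Yin and Sinopoli modeled this task as a robust Markov decision process, and stated that convex costs guarantee an optimal threshold policy.
We show that, with their definition of a threshold policy, this statement is false for two or more blocks, so it cannot be proved at full strength.
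We then give a short proof of a corrected statement, assuming convex service and energy costs.
For one block, it is the original statement.
For several blocks with fractional server counts (and lower semicontinuous costs), each block has two thresholds that depend on the counts in the other blocks, a structure known from investment theory.
The proof rests on one remark: moving the current state, without changing the signs of the optimal adjustment, only adds a constant to the objective near its minimizer.
Our counterexamples show that, for several blocks, neither the dependence between blocks nor the fractional counts can be dropped in general.

\medskip
\noindent\textbf{\textit{Keywords:}} data center control, robust Markov decision process, threshold policy, counterexample
\end{abstract}

\section{Introduction}

Idle servers waste electricity, overloaded servers delay jobs, and switching a server on or off has a cost of its own.
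A natural compromise is to add servers when too few are on, to remove some when too many are on, and to wait in between.
One would like to know when such a threshold policy is optimal.

In this paper, we revisit the answer of Weng et al.~\cite{Weng17}.
They combined the data center model of Yin and Sinopoli~\cite{YinSinopoli14} with robust Markov Decision Processes (MDPs)~\cite{NilimElGhaoui05}.
Their Theorem~1 asserts that, with $B$ server blocks and convex costs, some optimal policy always either does nothing or moves to one of $2^B$ target vectors, which depend only on the time step and the load mode.

Related structures have been studied in several fields.
For data centers, Lin et al.~\cite{Lin13} designed an online algorithm that keeps a fractional server count between two bounds.
Albers and Quedenfeld~\cite{AlbersQuedenfeld18} treated integer counts and linked them to fractional ones by linear interpolation, a device that also appears in~\cite{Weng17} and that we reuse.
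The work closest to ours is that of Eberly and Van Mieghem~\cite{EberlyVanMieghem97}.
They considered a firm with a concave profit and several factors subject to kinked linear adjustment costs, and proved that a control limit policy (invest, stay put or disinvest) is optimal.
The multi-block structure obtained below is theirs, carried over to the robust setting.
We also recall, from the survey~\cite{VanMieghem03}, an observation of Narongwanich, Duenyas and Birge that indivisible capacity can disturb this structure.

We do not prove the theorem of~\cite{Weng17} as stated, because it is false for every $B\ge2$, with integer as well as fractional counts (Theorem~\ref{thm:false}).
What we prove is Theorem~\ref{thm:main}.
Under convex operating costs, it gives the original statement for $B=1$, and blockwise thresholds for any $B$ when counts are fractional and costs are lower semicontinuous.
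It also shows that the ``move to a target'' half of the original rule is valid for any $B$, even with integer counts and without convexity.
The error lies in the ``otherwise do nothing'' half.

The proof is short because it does not construct thresholds and then verify their optimality.
It starts from an optimal policy and reads the thresholds off its actions at the extreme states.
This requires no derivatives, no strict convexity and none of the $2^B$ auxiliary minimization problems of~\cite{Weng17}.
Beyond the usual induction on convexity, its ingredient is the textbook argument that a local minimum of a convex function is global.

\section{Background and Problem Definition}

We recall the model of~\cite{Weng17} and then the statement under study.

\subsection{Data Center Control}

There are $B$ server blocks and $J$ job classes.
Block $b$ has $M_b$ servers of rate $r_b>0$, of which $x_b$ are on.
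The vector $x$ ranges over
\[
X=\prod_{b=1}^B\{1,\dots,M_b\}\ \ \text{(\emph{integer model})}
\quad\text{or}\quad
X=\prod_{b=1}^B[1,M_b]\ \ \text{(\emph{fractional model})}.
\]
The integer model is that of~\cite{Weng17}.
Lower limits of $0$ would change nothing in the proof of Theorem~\ref{thm:main}.

Jobs arrive at rates $\lambda=(\lambda_1,\dots,\lambda_J)$.
A matrix $Q$, chosen in a set $\Omega_Q$, sends the fraction $Q_{bj}$ of class $j$ to block $b$.
The service cost of class $j$ is
\begin{equation}\label{eq:qos}
c_j(x,\lambda,Q)=C_j\lambda_j\sum_b Q_{bj}\,\frac{x_b}{r_bx_b-(Q\lambda)_b},
\qquad C_j\ge0,
\end{equation}
if all the denominators are positive, and $+\infty$ otherwise.
With energy costs $e_b(t,x_b)\ge0$, the \emph{operating cost} at time $t$ is
\[
g_t(x,\lambda)=\sum_b e_b(t,x_b)+\inf_{Q\in\Omega_Q}\sum_j c_j(x,\lambda,Q).
\]
An action $a\in X$ sets the counts for the next step.
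Writing $|z|_+=\max(z,0)$, its \emph{switching cost} is
\[
c^\pm_t(x,a)=\sum_b \big(c_b^+(t)\,|a_b-x_b|_+ + c_b^-(t)\,|x_b-a_b|_+\big),
\qquad c_b^+(t),\,c_b^-(t)\ge0 .
\]

Costs take values in $[0,+\infty]$, with $0\cdot\infty=0$, and are measurable in $\lambda$.
In the fractional model we always assume that $g_t(\cdot,\lambda)$ is lower semicontinuous (l.s.c.), so that optimal actions exist.
This holds, for instance, if $\Omega_Q$ is closed, the $e_b$ are continuous and the $C_j$ are positive, since $\sum_jc_j$ then tends to $+\infty$ when a denominator tends to $0$.

Our convexity assumption is:
\begin{itemize}
\item[(C)] $g_t(\cdot,\lambda)$ is convex for all $t$ and $\lambda$.
\end{itemize}
As in~\cite{Weng17}, a function of one integer variable is convex if its linear interpolation is.
(The interpolation is $+\infty$ strictly between two consecutive integers if either value is $+\infty$.)
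Assumption (C) holds if each $c_j$ is convex in $(x,Q)$, on a convex domain, and each $e_b(t,\cdot)$ is convex, because sums and partial infima preserve convexity.

\subsection{Robust MDP}

A state is a triple $(x,\lambda,\theta)$, where the load mode $\theta$ lies in a finite set.
The next mode $\theta'$ follows a law $P$ that an adversary picks in a nonempty set $\mathcal P_t^\theta$, and the next rates follow $P_t(\cdot\given\theta')$.
For a horizon $h$ and a discount factor $\gamma\in[0,1)$, the optimal values are given by $v^*_{h+1}=0$ and
\begin{align}
w_t(a,\theta)&=\gamma\sup_{P\in\mathcal P_t^\theta}
\mathbb E_{\theta'\sim P}\,\mathbb E_{\lambda'\sim P_t(\cdot\given\theta')}
\big[v^*_{t+1}(a,\lambda',\theta')\big],\label{eq:w}\\
v^*_t(x,\lambda,\theta)&=g_t(x,\lambda)+\min_{a\in X}\big\{c^\pm_t(x,a)+w_t(a,\theta)\big\}.\label{eq:v}
\end{align}
The minima exist, because lower semicontinuity of nonnegative functions is preserved by sums, expectations (Fatou's lemma), suprema and partial minimization over a compact set.

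The value of a policy is defined by the same recursion, with its own action in place of the minimum.
A policy is optimal if its value at time $1$ is $v_1^*$ in every state.
Thus a policy that always selects a minimizer in (\ref{eq:v}) is optimal.
Conversely, at time $1$ an optimal policy must select a minimizer wherever $v_1^*$ is finite.

\subsection{Threshold Policy}

The threshold rules of~\cite{Weng17}, which we call \emph{orthant rules}, have one target $\tau^k(\theta)\in X$ for each $k\in\{-1,1\}^B$:
\begin{equation}\label{eq:orthant}
\delta(x,\theta)=
\begin{cases}
\tau^k(\theta)&\text{if }k_b\,(\tau^k_b(\theta)-x_b)\ge0\text{ for all }b,\\
x&\text{if there is no such }k.
\end{cases}
\end{equation}
In~\cite{Weng17}, at most one $k$ may apply in the multi-block case.
We allow several if their targets agree, which only strengthens our counterexample.
For $B=1$, the rule moves $x$ to the nearest point of an interval $[L(\theta),U(\theta)]$, where $L(\theta)\le U(\theta)$.

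\medskip
\noindent\textbf{Statement W} (\cite[Theorem~1]{Weng17}).
\emph{If each $c_j$ is convex in $(x,Q)$ for every $\lambda$, then at each finite horizon some optimal policy consists of orthant rules.}
\medskip

The argument in~\cite{Weng17} treats the energy costs as linear, and we read Statement~W as assuming them convex.
Some such assumption is needed even for $B=1$.
With no load, $h=2$, $\gamma=1/2$, unit switching costs and energy costs $(0,4,4,0)$ on $\{1,2,3,4\}$, the only optimal first moves from $2$ and $3$ are $2\to1$ and $3\to4$.

\section{Optimality of Threshold Policies}

We first replace (\ref{eq:orthant}) by a definition that lets some blocks move while others wait, and then prove the corrected theorem.

\subsection{Threshold Policy in Multidimensional Case}

Let $x_{-b}$ denote the counts outside block $b$, and let $(u,x_{-b})$ be the vector $x$ with $x_b$ replaced by $u$.
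A \emph{blockwise threshold rule} satisfies, for every $b$,
\begin{equation}\label{eq:block}
\delta(x,\theta)_b=
\begin{cases}
L_b&\text{if }x_b<L_b,\\
x_b&\text{if }L_b\le x_b\le U_b,\\
U_b&\text{if }x_b>U_b,
\end{cases}
\end{equation}
where $L_b\le U_b$ depend only on $(x_{-b},\theta)$.
For $B=1$, this is exactly the threshold rule of~\cite{Weng17}.

Next we single out one optimal policy.
For fixed $t$ and $\theta$, put
\[
F_x(a)=c^\pm_t(x,a)+w_t(a,\theta).
\]
Say that $a'$ \emph{beats} $a$ \emph{at} $x$ if $(F_x(a'),a'_1,\dots,a'_B)$ is lexicographically smaller than $(F_x(a),a_1,\dots,a_B)$.
The minimizers of $F_x$ form a nonempty compact set, so exactly one action is unbeaten at $x$.
We call it $\delta_t(x,\theta)$.
It does not depend on $\lambda$, and the policy $(\delta_1,\dots,\delta_h)$ is optimal.

Finally, for $k\in\{-1,1\}^B$, let $z^k$ be the corner of $X$ with $z^k_b=1$ if $k_b=1$ and $z^k_b=M_b$ if $k_b=-1$.

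\subsection{Finite Horizon}

\begin{thm}\label{thm:main}
For every finite horizon $h$, the optimal policy $(\delta_1,\dots,\delta_h)$ has the following properties, with l.s.c.\ operating costs assumed in the fractional model.
\begin{itemize}
\item[(i)] Assume {\rm(C)}, and assume that $B=1$ or that the model is fractional.
Then each $\delta_t$ is a blockwise threshold rule, with
\[
L_b=\delta_t\big((1,x_{-b}),\theta\big)_b,\qquad
U_b=\delta_t\big((M_b,x_{-b}),\theta\big)_b .
\]
In particular, Statement~W holds for $B=1$ and convex energy costs.
\item[(ii)] In both models, for any $B$ and without {\rm(C)}, each $\delta_t$ obeys the first line of (\ref{eq:orthant}) with $\tau^k(\theta)=\delta_t(z^k,\theta)$.
\end{itemize}
\end{thm}

\begin{proof}
(i) We begin with the fractional model.
By backward induction, $w_t$ and $v_t^*$ are convex in their first argument.
Indeed, (\ref{eq:w}) is a supremum of averages of convex functions, and (\ref{eq:v}) adds $g_t$ to the partial minimum of a jointly convex function.

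Fix $t$ and $\theta$ and omit them.
With $\sgn$ taking values in $\{-1,0,1\}$ coordinatewise, we claim that
\begin{equation}\label{eq:key}
\delta(x)=a\ \text{ and }\ \sgn(a-y)=\sgn(a-x)\quad\Longrightarrow\quad\delta(y)=a .
\end{equation}
If $w\equiv+\infty$, then $\delta$ is constant, so we may assume $w(a)<\infty$.
For each $b$, the numbers $x_b$ and $y_b$ are equal or lie strictly on the same side of $a_b$.
Hence, near $a$, the function $F_y$ equals $F_x$ plus a constant.
If some $a'$ beat $a$ at $y$, then so would $a+\varepsilon(a'-a)$ for all $\varepsilon\in(0,1]$, by convexity of $F_y$.
For small $\varepsilon$, that point would also beat $a$ at $x$, which is impossible.
This proves (\ref{eq:key}).

Now fix $b$ and $x_{-b}$, and let $d(u)=\delta(u,x_{-b})_b$, so that $L_b=d(1)$.
If $d(u)>u$, then (\ref{eq:key}) lets us move the $b$-th coordinate of the state from $u$ to $1$, and gives $d(u)=L_b$.
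If $u<L_b$, it lets us move that coordinate from $1$ to $u$, and again gives $d(u)=L_b$.
So $d(u)>u$ exactly when $u<L_b$, and then $d(u)=L_b$.
Likewise, $d(u)<u$ exactly when $u>U_b$, and then $d(u)=U_b$.
No $u$ satisfies both, so $L_b\le U_b$, and (\ref{eq:block}) follows.

In the integer model with $B=1$, run the same induction, replacing $w_t$ at each step by its linear interpolation.
For integer $x$, the resulting $F_x$ is the interpolation of its values at the integers, so its smallest minimizer is an integer.
The integer minimum in (\ref{eq:v}) is therefore the restriction of the fractional one, hence convex, and the induction continues.
For the same reason, the integer rule is the restriction of the fractional one, so it satisfies (\ref{eq:block}) with integer thresholds.

(ii) Let $z=z^k$ and $\tau=\delta(z)$.
If $k_b(\tau_b-x_b)\ge0$ for all $b$, then each $x_b$ lies between $z_b$ and $\tau_b$.
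The triangle inequality for $c^\pm$ gives
\[
F_z(a)\le c^\pm(z,x)+F_x(a)\quad\text{for all }a,\quad\text{with equality at }a=\tau .
\]
An action beating $\tau$ at $x$ would thus beat it at $z$.
Hence $\delta(x)=\tau$.
\end{proof}

\subsection{Solving Method}

For one block under (C), backward induction needs only two minimizations for each $(t,\theta)$, namely those of $F_1$ and $F_{M_1}$.
They yield the thresholds, and then $v_t^*=g_t+F_x(\delta_t(x,\theta))$.

This update should replace line~6 of Algorithm~1 in~\cite{Weng17}.
That line exchanges the minimum over $a$ with a maximum over $k$, and in general gives only a lower bound.
For example, with $M_1=3$, $x=2$, $w=0$ and unit switching costs, we have $\min_a|a-x|=0$ but $\max_{k=\pm1}\min_a k(a-x)=-1$.

\section{Counterexamples}

Two small instances show that the restrictions in Theorem~\ref{thm:main}(i) cannot simply be removed.

\begin{thm}\label{thm:false}
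For each $B\ge2$, there are instances with $h=2$, finite costs, linear energy costs and every $c_j$ convex in $(x,Q)$, of the following two kinds.
\begin{itemize}
\item[(a)] In both models, no optimal policy consists of orthant rules, and none consists of blockwise threshold rules with thresholds independent of $x$.
\item[(b)] In the integer model, no optimal policy consists of blockwise threshold rules.
\end{itemize}
In particular, Statement~W is false for every $B\ge2$.
\end{thm}

\begin{proof}
We take $B=2$.
For larger $B$, add blocks with one server, no jobs and no energy cost; the arguments are unchanged.
In both instances, $r_b=1$ and $\gamma=1/2$.
Doing nothing is optimal at the last step, so $v_2^*=g_2$.
We examine the decision at time~$1$.

(a) Take one mode and one job class, with $\lambda=1/2$ and any split of the load allowed.
Let
\[
M_1=M_2=6,\quad C_1=676,\quad e_b(t,x_b)=2x_b,\quad c_1^+=c_1^-=1,\quad c_2^+=c_2^-=2 .
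\]
With $\mu_b=Q_{b1}/2<x_b$, Equation~(\ref{eq:qos}) becomes
\[
c_1(x,\lambda,Q)=676\Big(\frac12+\frac{\mu_1^2}{x_1-\mu_1}+\frac{\mu_2^2}{x_2-\mu_2}\Big).
\]
This is convex in $(x,Q)$, since $(p,q)\mapsto p^2/q$ is convex for $q>0$.
By the Cauchy--Schwarz inequality, it is smallest when $\mu$ is proportional to $x$, where it equals $338+338/(2x_1+2x_2-1)$.
Writing $n=a_1+a_2$, we obtain
\begin{align*}
F_x(a)&=|a_1-x_1|+2|a_2-x_2|+n+169+\frac{169}{2n-1}\\
&\ge170-x_1-x_2+(2n-1)+\frac{169}{2n-1}\\
&\ge196-x_1-x_2 .
\end{align*}
The first inequality is tight exactly when $a_1\ge x_1$ and $a_2=x_2$.
The second is tight exactly when $n=7$.
Hence
\begin{equation}\label{eq:ex}
\text{if }x_1+x_2\le7,\text{ the only optimal action is }(7-x_2,\;x_2).
\end{equation}

An optimal orthant rule must send $(1,3)$ to $(4,3)$, so $(4,3)=\tau^k$ for some $k$ with $k_1=1$.
It then also sends $(1,1)$ to $(4,3)$ if $k_2=1$, and $(1,6)$ to $(4,3)$ if $k_2=-1$.
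Both contradict (\ref{eq:ex}).
Moreover, in a blockwise rule, (\ref{eq:ex}) forces $L_1=7-x_2$ for $x_2\le5$, which depends on $x$.

(b) Take two job classes, with the identity as the only matrix in $\Omega_Q$.
Each $c_j$ is then a convex function of $x_j$ alone.
Let $e_b=0$ and
\[
(M_1,M_2)=(3,2),\quad (C_1,C_2)=(120,60),\quad c_1^+=c_1^-=2,\quad c_2^+=c_2^-=21 .
\]
There are two modes, with arrival rates $(1/2,0)$ and $(0,2/3)$, and the adversary may pick any law on them.
Then
\[
w_1(a,\theta)=\max\Big(\frac{60a_1}{2a_1-1},\ \frac{60a_2}{3a_2-2}\Big),
\]
and the six actions have the following costs.
\[
\begin{array}{c|cccccc}
a&(1,1)&(2,1)&(3,1)&(1,2)&(2,2)&(3,2)\\\hline
w_1(a,\theta)&60&60&60&60&40&36\\
F_{(1,1)}(a)&\mathbf{60}&62&64&81&63&61\\
F_{(2,1)}(a)&62&60&62&83&61&\mathbf{59}
\end{array}
\]
At $x_2=1$, the first block must stay put if $x_1=1$, which requires $L_1\le1$.
It must grow to $3$ if $x_1=2$, which requires $L_1=3$.
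This is a contradiction.
\end{proof}

\medskip
No other reading of the side condition in (\ref{eq:orthant}) rescues Statement~W.
By (\ref{eq:ex}), the states $(1,1),\dots,(1,5)$ all move, and to five different targets, whereas a two-block rule has only four.

The faulty step is the last case of the proof in~\cite{Weng17}.
It infers that a convex function whose minimizer lies outside an orthant is minimized over that orthant at the apex.
This is true on a half-line, but in higher dimension the minimum may lie elsewhere on the boundary, as it does in (\ref{eq:ex}).

\section{Discussions}

We extend Theorem~\ref{thm:main} to the infinite horizon, and then give two cases where several integer blocks do admit thresholds.

\subsection{Infinite Horizon}

Assume that the data are stationary, and define the value of a policy as the limit of its finite-horizon values.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}(i), a stationary model has an optimal infinite-horizon policy that applies the same blockwise threshold rule at every step.
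\end{cor}

\begin{proof}
Let $T$ be the operator defined by (\ref{eq:w}) and (\ref{eq:v}), and let $T_\delta$ be its version for a fixed rule $\delta$.
Both are monotone.
As costs are nonnegative, $T^n0$ increases to some $v$, which bounds the value of every policy from below.
Let $w^{(n)}$ and $w$ be obtained from $T^n0$ and $v$ through (\ref{eq:w}).
By monotone convergence and an exchange of suprema, $w^{(n)}$ increases to $w$, so $w$ is convex and l.s.c.

Fix $x$ and $\theta$, and let $\ell=\lim_n\min_a\{c^\pm(x,a)+w^{(n)}(a,\theta)\}$.
The sets $\{a: c^\pm(x,a)+w^{(n)}(a,\theta)\le\ell\}$ are nested, compact and nonempty, so they share a point.
Hence $\min_a\{c^\pm(x,a)+w(a,\theta)\}=\ell$, that is, $Tv=v$.

Let $\delta$ select the unbeaten action for $w$.
It is a blockwise threshold rule by the proof of Theorem~\ref{thm:main}(i).
Since $T_\delta^n0\le T_\delta^nv=v$ for all $n$, it is optimal.
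\end{proof}

\subsection{Stronger Assumptions}

Consider the integer model with any number of blocks and a finite horizon.

In the first case, the switching costs are zero.
Then $F_x$ does not depend on $x$, so $\delta_t(\cdot,\theta)$ is constant.
It has the form (\ref{eq:orthant}) with all targets equal, and no convexity is needed.

In the second case, each $\mathcal P_t^\theta$ is a single law, and $g_t(x,\lambda)=\sum_bg_{t,b}(x_b,\lambda)$ with nonnegative terms convex in $x_b$.
This covers dedicated blocks with known transitions and linear energy costs, as in the main experiment of~\cite{Weng17}.
By induction, (\ref{eq:w}) and (\ref{eq:v}) split into sums of $B$ one-block recursions.
Theorem~\ref{thm:main}(i) applies to each of them, and yields an optimal policy of the form (\ref{eq:block}) whose thresholds depend only on $t$ and $\theta$.

\section{Conclusion}

With convex service and energy costs, the threshold theorem of~\cite{Weng17} is true for one server block and false for two or more.
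The locality property (\ref{eq:key}) proves the one-block case, and gives blockwise thresholds for any number of blocks when counts are fractional and costs are convex and l.s.c.
For several integer blocks, even blockwise thresholds can fail, although the targets read at the corners remain optimal on their orthants.

A natural next question is how much is lost in the integer model by rounding the fractional blockwise policy.

\end{document}
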